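# Keep the Sample: Online Load Balancing with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a random $p$-fraction of its input, an online load-balancing algorithm can learn one weight per machine, discard the sample, and still schedule the remaining jobs almost optimally. Is anything lost by discarding it? We show that the loss is robustness. Suppose an adversary mixes unlabeled outlier jobs into the input. An algorithm that keeps the sample can pay $1+\varepsilon$ times the optimum of the genuine jobs, plus $O_\varepsilon(\log m)$ times the optimum of the outliers, plus a polylogarithmic term. This holds on $m$ unrelated machines, and extends to samples that the adversary has edited. In contrast, an algorithm given *exactly optimal* weights for the genuine jobs can be forced to ratio $\Omega(\log m/\log\log m)$ by outliers whose own optimum is $1$. Our algorithm does not run in polynomial time, and we give evidence that this is inherent.

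## 1 Introduction

An online scheduler must place each job on one of $m$ machines before it sees the next job. In the worst case this costs a factor of $\Theta(\log m)$ in the maximum load [Azar et al., 1995]. Data about the input can remove this factor, but real traffic also contains jobs that the data did not anticipate. Ideally we would pay the worst-case factor on those jobs alone.

We study this in the *online algorithms with a sample* (AOS) model of Kaplan et al. [2020]. An adversary fixes an instance $\mathcal I$. The algorithm is shown a uniformly random $p$-fraction $S$ of it, and then receives $R:=\mathcal I\setminus S$ in adversarial order. Argue, Frieze, Gupta and Seiler [2022] use $S$ to learn a weight $\theta_v$ for each machine, and split every later job among its allowed machines in proportion to these weights. They obtain load $(1+\varepsilon)\mathbb E[\mathrm{Opt}(R)]+O(\log^3 m/(p\varepsilon^4))$. Once $\theta$ has been computed, the sample plays no further role. We ask:

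> *Does the sample contain anything useful that the best weights do not?*

It does, as soon as there are outliers. We let the adversary look at $S$ and then do two things.

1. **Edit the sample.** It deletes a set $D\subseteq S$ and inserts a set $A$. The algorithm sees only $\tilde S:=(S\setminus D)\cup A$.
2. **Add outliers.** It chooses any set $B$ of jobs, and presents $R\cup B$ in any order, without labels.

We measure the corruption by the load it needs rather than by its size. With $\mathrm{FOpt}$ denoting the optimal fractional load, let
$$\kappa:=\mathrm{FOpt}(B)+\big(\mathrm{FOpt}(A)+\mathrm{FOpt}(D)\big)/p .$$

Any rule that ignores the earlier arrivals fails already at $\kappa=1$. Such a rule splits each two-machine job $\{u,v\}$ in a fixed way, in expectation. Hence some machine $v$ gets load at least $(m-1)/2$ from the $m-1$ such jobs that contain it, although these jobs have optimum $1$.

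**Our Contributions.** Our main result (Theorem 2.7) is a deterministic algorithm for unrelated machines with job sizes at most $1$. With high probability over $S$, and for all choices of the adversary at once, its load is at most
$$(1+\varepsilon)\,\mathbb E[\mathrm{Opt}(R)]\;+\;O_\varepsilon(\log m)\cdot\kappa\;+\;O_\varepsilon\!\left(\frac{\log^4 m}{p}\right).\tag{1}$$
Here $O_\varepsilon$ hides factors polynomial in $1/\varepsilon$. The algorithm does not know $\kappa$, and the factor $\log m$ on $\kappa$ is necessary. So once the optimum is polylogarithmic, near-optimality survives the corruption of a $\Theta_\varepsilon(1/\log m)$ share of the load.

No way of using learned weights achieves this, however adaptive it is. An algorithm that is given exactly optimal weights, but no sample, can have ratio $\Omega(\log m/\log\log m)$ when $\kappa=1$ (Theorem 3.1). On the same inputs a sample gives ratio $1+o(1)$.

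Our algorithm is information-theoretic. We show that a polynomial-time algorithm with any leading constant below $2$ in (1) would detect a planted non-expanding set in a random bipartite graph (Theorem 3.2). We also show that low-degree tests cannot do this (Lemma 3.3).

**Our Techniques.** By the minimax theorem, we may assume that the adversary draws its input together with a machine $v^*$ that it hopes to overload. The conditional distribution of $v^*$ is then a martingale, and we read it as a vector of prices. The best response to a job is to pay the current price of its cheapest machine.

The difficulty is that different jobs pay at different times, and the sample carries no timing information. We therefore attach to each job a *trader*, who holds a nearly cheapest machine of that job and banks the difference whenever she switches to a cheaper one. Prices are a martingale, so her expected earnings from any moment on equal the price of what she holds. She never loses money, so her *lifetime* earnings cover the price of the job in expectation, whenever it arrives. These earnings depend only on the job and the price path. They can thus be compared between the input and the sample.

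The price path depends on the sample, so the comparison must hold for all paths. Argue et al. observe that uniform convergence over weight vectors costs an additive term linear in $m$. We avoid this by treating each price scale $\tau$ separately. Earnings at scale $\tau$ can be capped at $\tilde O(\tau)$ per job, and the part of a martingale path that lies above $\tau$ takes $\tilde O(1/\tau)$ bits to describe, on average. The product is polylogarithmic.

### 1.1 Related Work

Gupta and Molinaro [2026] extended the result of Argue et al. to generalized load balancing. Faw, Singla and Wang [2026] then obtained ratio $1+O(\varepsilon)$ whenever the optimum is $\Omega(\log m/(p\varepsilon^2))$, and showed that this is essentially tight. On clean inputs their bound is better than ours. Their algorithm is independent of the online history by design, so the example above applies to it.

The closest work on robustness is by Hebbar, Kumar, Levin, Naor and Panigrahi [2026]. They let an adversary modify $k$ sampled requests, and give tight ratios for set cover, facility location and Steiner tree. Their corruption model corresponds to $B=\emptyset$ and $|A|=|D|\le k$.

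Guarantees that split into a stochastic part and an adversarial part were given by Molinaro [2021]. Bradac et al. [2020] and Ghuge et al. [2025] handle outliers in packing problems. In these outlier models the genuine requests are i.i.d. or randomly ordered, so they accumulate at a predictable rate. Ours come in adversarial order. Proportional weights are due to Agrawal et al. [2018] and Lattanzi et al. [2020]. Lavastida et al. [2021] study their sensitivity to changes in the instance.

Several of our tools are standard. Passing to a stochastic adversary by minimax is common in online learning [Abernethy et al., 2009]. The trader adapts the strategy behind Doob's upcrossing inequality. Our union bound is Occam's razor [Blumer et al., 1987]. Isolating a deterministic property of the clean sample is the usual first step in robust statistics [Diakonikolas and Kane, 2023]. Our planted problem is a variant, with different parameters, of the unbalanced expansion problem of Applebaum et al. [2010]. Awasthi et al. [2015] earlier derived lower bounds for online learning from planted problems.

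## 2 Load-Balancing with a Sample and Outliers

Let $V$ be the set of $m$ machines. A job is a nonempty set $e\subseteq V$ with sizes $w_{ev}\in(0,1]$ for $v\in e$. It is a *unit job* if all its sizes are $1$. A fractional assignment chooses a distribution $(x_{ev})_{v\in e}$ for each job, and has load $\max_v\sum_e w_{ev}x_{ev}$. Collections of jobs are multisets, and for a function $f$ on jobs we write $f(J):=\sum_{e\in J}f(e)$.

Throughout, $p\le 1/2$ and $\varepsilon\le10^{-4}$, and
$$\ell:=\ln(m/\varepsilon),\qquad \delta:=\varepsilon^2/\ell,\qquad \rho:=1+\delta,\qquad C:=6\ln(1/\varepsilon).$$
The constants in $O(\cdot)$ are absolute. A standard pessimistic estimator lets us work with fractional assignments.

**Lemma 2.1.** *A fractional assignment of load $\Lambda$ can be rounded online and deterministically to an integer assignment of load at most $(1+\varepsilon)\Lambda+\varepsilon^{-1}\ln m$.*

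*Proof.* Let $a_v$ and $\hat a_v$ be the current fractional and integer loads, and let $\Phi:=\sum_v\exp(\varepsilon\hat a_v-\varepsilon(1+\varepsilon)a_v)$. We have
$$1+x_{ev}\big(\exp(\varepsilon w_{ev})-1\big)\le\exp\big(\varepsilon(1+\varepsilon)w_{ev}x_{ev}\big).$$
So sending $e$ to a machine drawn from $x_e$ does not increase $\Phi$ in expectation. Choosing the best machine each time keeps $\Phi\le m$. ∎

### 2.1 Prices and Traders

For a price vector $y\in\mathbb R_{\ge0}^V$, let $g_e(y):=\min_{v\in e}w_{ev}y_v$. By LP duality,
$$\sum_{e\in J}g_e(y)\le \mathrm{FOpt}(J)\,\|y\|_1,\tag{2}$$
with equality for some $y$ with $\|y\|_1=1$. Taking this $y$ for $\mathcal I$ and applying (2) to $R$ gives
$$\mathbb E[\mathrm{Opt}(R)]\ge(1-p)\,\mathrm{FOpt}(\mathcal I).\tag{3}$$

Let $\mathcal G$ be the set of integer powers of $\rho$ in $[\varepsilon/(2m),2]$. A *walk* is a finite sequence $Z=(z^0,\dots,z^T)$ in $\mathcal G^V$ such that $z^j\ne z^{j-1}$ and $z^j_v/z^{j-1}_v\in\{1/\rho,1,\rho\}$ for all $j\ge1$ and all $v$. Its *entries* are the pairs $(j,v)$ with $j=0$ or $z_v^j\ne z_v^{j-1}$. The *value* of an entry is $z_v^j$. Define
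$$M(Z):=\sum_v\max_j z^j_v,\qquad Q(Z):=1+\sum_{\text{entries }(j,v)}z_v^j .$$

Each walk gives each job a score $F_Z(e)$, computed by Algorithm 1. There we write $c_v^j:=w_{ev}z_v^j$ and $G^j:=\min_{v\in e}c^j_v$. The *cheapest* machine at step $j$ is the first minimizer in a fixed order of $V$. The trader holds a machine $h$ and has a *level* $\tau$, which is an integer power of two. She keeps one account for each level.

> **Algorithm 1: The trader for job $e$ on walk $Z$**
>
> 1. Let $h$ be the cheapest machine at step $0$, and let $\tau$ be the largest power of two with $\tau\le G^0$.
> 2. For $j=1,\dots,T$: if $G^j\notin(\tau/2,2\tau)$ or $c_h^j\ge(1+\varepsilon)G^j$, then *trade*:
>    - deposit $c_h^j-G^j+5\delta\tau$ into account $\tau$;
>    - let $h$ be the cheapest machine at step $j$;
>    - if $G^j\ge2\tau$, double $\tau$; otherwise, if $G^j\le\tau/2$, halve $\tau$.
> 3. *Sell*: deposit $c_h^T+5\delta\tau$ into account $\tau$.
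> 4. Return $F_Z(e):=\sum_\tau\min(\text{balance of account }\tau,\ C\tau)$.

A trade that changes the level is a *reset*, and any other trade is a *swap*. Resets make each account independent of what happens at much lower prices. The term $5\delta\tau$ will absorb rounding errors.

Initially, and after each iteration, we have
$$\tau/2<G^j<2\tau\qquad\text{and}\qquad c_h^j<(1+\varepsilon)G^j.\tag{4}$$
In particular, all levels are at most $2$. One step changes prices by a factor of at most $\rho$. So at the moment of any deposit into account $\tau$,
$$\tau/(2\rho)<G^j\le c_h^j\le2.5\,\tau,\qquad\text{and the deposit lies in }[0,3\tau].\tag{5}$$

**Lemma 2.2.** *For every walk $Z$ and collection of jobs $J$, we have $F_Z(J)\le4C\cdot\mathrm{FOpt}(J)\cdot M(Z)$.*

*Proof.* Let $\bar z_v:=\max_jz^j_v$. By (4), every level visited is a power of two below $2g_e(\bar z)$. Hence $F_Z(e)\le4C\,g_e(\bar z)$. Now apply (2). ∎

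### 2.2 Fractional Load Balancing Using a Cover

The next definition states all that we need from a sample. It involves no randomness.

**Definition 2.3 (Cover).** *A collection $\tilde S$ is a $(\Gamma,\alpha,\beta)$-cover of $J$ if every walk $Z$ satisfies*
$$F_Z(J)\le\Gamma\,F_Z(\tilde S)+\alpha\,M(Z)+\beta\,Q(Z).$$

Scores are nonnegative, so a cover of $J$ also covers every part of $J$.

**Theorem 2.4 (Load Balancing Using a Cover).** *For every $\tilde S$ and all $\Gamma,\alpha,\beta\ge0$, there is a deterministic fractional online algorithm with load at most*
$$(1+O(\varepsilon))\,\Gamma\,\mathrm{FOpt}(\tilde S)+O(\ell\alpha+\ell\beta/\delta^2)$$
*on every input of which $\tilde S$ is a $(\Gamma,\alpha,\beta)$-cover, in every order.*

We prove this in Section 2.5.

### 2.3 The AOS Algorithm with Outliers

Write $F_Z=\sum_\tau C\tau f_{Z,\tau}$, where $f_{Z,\tau}(e)\in[0,1]$ is the capped balance of account $\tau$ divided by $C\tau$. Let $n_\tau(Z)$ be the number of entries of $Z$ with value at least $\tau/4$. The following lemma is proved in Appendix A.

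**Lemma 2.5 (Locality).** *Fix $\tau$ and $r$. The walks with $n_\tau(Z)=r$ give at most $(3m|\mathcal G|)^r$ different functions $f_{Z,\tau}$. If $r=0$, the function is zero.*

**Lemma 2.6 (Samples Are Covers).** *Let $\Gamma:=(1+\varepsilon-p)/p$. For some $\beta=O(C\ell/(p\varepsilon))$, the sample $S$ is a $(\Gamma,0,\beta)$-cover of $R$ with probability at least $1-(\varepsilon/m)^{10}$.*

*Proof.* Fix a function $f$ with values in $[0,1]$, and a number $x>0$. By Theorem C.1, except with probability $\exp(-x)$ we have $f(\mathcal I)\le\frac{1+\varepsilon}p(f(S)+x/\varepsilon)$, and hence
$$f(R)\le\Gamma f(S)+2x/(p\varepsilon).\tag{6}$$
For every $\tau=2^{1-i}$ with $i\ge0$, and every $r\ge1$, apply (6) to all the functions of Lemma 2.5, with
$$x=r\ln(6m|\mathcal G|)+(i+1)+10\ell .$$
The failure probabilities sum to at most $\exp(-10\ell)$.

Suppose that nothing fails, and fix a walk $Z$. Multiply (6) for $f_{Z,\tau}$ by $C\tau$, and sum over $\tau$. Since $|\mathcal G|=O(\ell/\delta)$, we have $\ln(6m|\mathcal G|)=O(\ell)$, and so
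$$F_Z(R)\le\Gamma F_Z(S)+O\Big(\frac{C\ell}{p\varepsilon}\Big)\Big(1+\sum_\tau\tau\,n_\tau(Z)\Big).$$
An entry of value $z$ contributes $\sum_{\tau\le4z}\tau\le8z$ to the last sum. The last factor is therefore at most $8Q(Z)$. ∎

Fix these values of $\Gamma$ and $\beta$. Let $\mathcal A_\alpha$ be the algorithm of Theorem 2.4 for $\tilde S$ and $(\Gamma,\alpha,\beta)$.

> **Algorithm 2: Keep-the-Sample**
>
> 1. Set $\Lambda:=\Gamma\,\mathrm{FOpt}(\tilde S)+\ell\beta/\delta^2$ and $\alpha:=\varepsilon\Lambda/\ell$. Start a copy of $\mathcal A_\alpha$.
> 2. When a job arrives:
>    - while $\tilde S$ is not a $(\Gamma,\alpha,\beta)$-cover of the jobs seen so far, double $\alpha$ and start a fresh copy of $\mathcal A_\alpha$;
>    - give the job to the newest copy, and round the combined assignment by Lemma 2.1.

**Theorem 2.7.** *With probability at least $1-2(\varepsilon/m)^{10}$ over $S$, for all $A,B,D$ and all arrival orders, Algorithm 2 has load at most*
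$$(1+O(\varepsilon))\,\mathbb E[\mathrm{Opt}(R)]+O\Big(\frac{C\ell}{\varepsilon}\Big)\kappa+O\Big(\frac{C\ell^4}{p\varepsilon^5}\Big).$$
*If a bound $b\ge\kappa$ is known, starting with $\alpha=8Cb$ replaces the middle term by $O(C\ell)\,b$.*

*Proof.* Assume the event of Lemma 2.6. Scores are nonnegative, so $F_Z(S)\le F_Z(\tilde S)+F_Z(D)$. Apply Lemma 2.2 to $B$ and to $D$, and use $\Gamma\le2/p$. This shows that $\tilde S$ is a $(\Gamma,8C\kappa,\beta)$-cover of $R\cup B$.

Next, restrict an optimal fractional assignment of $\mathcal I$ to $S$, and apply Theorem C.1 to each machine. Except with probability $(\varepsilon/m)^{10}$, this gives $\mathrm{FOpt}(S)\le(1+\varepsilon)p\,\mathrm{FOpt}(\mathcal I)+11\ell/\varepsilon$. We also have $\mathrm{FOpt}(\tilde S)\le\mathrm{FOpt}(S)+\mathrm{FOpt}(A)$ and $\Gamma p\le(1+2\varepsilon)(1-p)$. With (3), we get
$$\Gamma\,\mathrm{FOpt}(\tilde S)\le(1+O(\varepsilon))\,\mathbb E[\mathrm{Opt}(R)]+2\kappa+O(\ell/(p\varepsilon)).\tag{7}$$
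Note also that $\ell\beta/\delta^2=O(C\ell^4/(p\varepsilon^5))$.

If we start with $\alpha=8Cb$, then $\alpha$ is never doubled. Theorem 2.4, (7) and Lemma 2.1 give the second claim.

In general, each copy receives an input that $\tilde S$ covers with that copy's $\alpha$. The first copy has load at most $(1+O(\varepsilon))\Gamma\,\mathrm{FOpt}(\tilde S)+O(\ell\beta/\delta^2)$. Each later copy has $\alpha<16C\kappa$, and its load is $O(\Lambda+\ell\alpha)=O(\ell\alpha/\varepsilon)$. These bounds form a geometric series with sum $O(C\ell\kappa/\varepsilon)$. Again (7) and Lemma 2.1 finish the proof. ∎

### 2.4 Load-Balancing: Remarks

In the *full-arrival* version of the model, used by Faw et al. [2026], all of $\mathcal I$ arrives online, including the sampled jobs. Taking $\Gamma=(1+\varepsilon)/p$ gives Theorem 2.7 in that version, with $\mathrm{FOpt}(\mathcal I)$ in place of $\mathbb E[\mathrm{Opt}(R)]$.

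The factor $\log m$ on $\kappa$ cannot be improved. The outliers may form the hard instance of Azar et al. [1995], at any scale and independently of the sample.

For unit jobs and inputs of length at most $n$, the algorithm is a finite computation. Every score is at most $4C$, so Definition 2.3 need only be checked on the finitely many walks with $\beta Q(Z)\le4Cn$. Then $\mathcal A_\alpha$ solves an exponentially large linear program, with one distribution for each input prefix.

### 2.5 Proof of Theorem 2.4

**From algorithms to martingales.** Let $\mathcal X$ be the set of job sequences that $\tilde S$ covers. A fractional online algorithm chooses, for each sequence $(e_1,\dots,e_t)$, a distribution on $e_t$. So the algorithms form a product of simplices, which is compact. The load of a given machine on a given input is linear in finitely many coordinates. It is therefore enough to achieve the bound on each finite subset of $\mathcal X$.

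By the minimax theorem, it is in turn enough to do the following. Fix a finitely supported distribution on pairs $(\sigma,v^*)\in\mathcal X\times V$, and find an algorithm under which the expected load of $v^*$ meets the bound.

Pad the sequences $\sigma=(e_1,e_2,\dots)$ with blanks to a common length $N$. Let $\pi_t(v):=\Pr[v^*=v\mid e_1,\dots,e_t]$. Send $e_t$ to a machine minimizing $w_{e_tv}\pi_t(v)$. The expected load of $v^*$ is then
$$\mathbb E\sum_{t\le|\sigma|}g_{e_t}(\pi_t).\tag{8}$$

**From martingales to walks.** We make $\pi_t$ continuous by revealing each $e_t$ gradually. Label the finitely many possible symbols by distinct integers $\iota(\cdot)$. Let $W^1,\dots,W^N$ be Brownian motions, independent of each other and of $(\sigma,v^*)$. At time $s\in[t-1,t)$, reveal the signal $u\,\iota(e_t)+W^t_u$ for all $u\le(s-t+1)/(t-s)$. Let $(\mathcal H_s)$ be the resulting filtration, with the usual augmentation. Define
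$$y_v(s):=\Pr[v^*=v\mid\mathcal H_s]+\varepsilon/m,$$
and keep $y$ constant on $[N,N+1]$.

By Bayes' rule, the posterior of $e_t$ is continuous on $[t-1,t)$. It converges almost surely to the true symbol as $s\uparrow t$. So $y$ is a continuous martingale, $e_t$ is $\mathcal H_t$-measurable, and $y(t)\ge\pi_t$. Moreover, $\|y(s)\|_1=1+\varepsilon$ and $y_v(s)\ge\varepsilon/m$.

Now round $y$ lazily. Initially, $z_v$ is the largest power of $\rho$ that is at most $y_v(0)$. Whenever $y_v$ reaches $\rho z_v$ or $z_v/\rho$, set $z_v$ to that value. Thus $z_v/\rho\le y_v\le\rho z_v$ at all times. By uniform continuity, $z$ changes finitely often, and its successive values form a random walk $Z$. We run the traders along $Z$ in real time, and they sell at time $N+1$.

We need three lemmas, which are proved in Appendix B. For a fixed job $e$, let $H_e(s):=w_{eh}y_h(s)$, where $h$ is the machine held after all trades at times up to and including $s$. Note that $H_e(s)\ge g_e(y(s))$.

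**Lemma 2.8 (Martingale Walks Are Short).** *We have $\mathbb E[M(Z)]\le3\ell$ and $\mathbb E[Q(Z)]=O(\ell/\delta^2)$.*

**Lemma 2.9 (Fair Price).** *Let $s\le N$ be a stopping time, and let $Y$ be the total deposited after time $s$ by the trader for $e$. Then*
$$H_e(s)\le\mathbb E[Y\mid\mathcal H_s]\le(1+6\varepsilon)H_e(s).$$

**Lemma 2.10 (Caps Lose Little).** *For every job $e$ and every $t\le N$, we have $\mathbb E[F_Z(e)\mid\mathcal H_t]\ge(1-\varepsilon)H_e(t)$.*

*Proof of Theorem 2.4.* The job $e_t$ is $\mathcal H_t$-measurable and takes finitely many values, so Lemma 2.10 applies to it. Every sequence in $\mathcal X$ satisfies the cover inequality for every walk, and in particular for $Z$. Hence
$$(1-\varepsilon)\,\mathbb E\sum_{t\le|\sigma|}g_{e_t}(\pi_t)\le\mathbb E[F_Z(\sigma)]\le\Gamma\,\mathbb E[F_Z(\tilde S)]+\alpha\,\mathbb E[M(Z)]+\beta\,\mathbb E[Q(Z)].$$
The collection $\tilde S$ is fixed, so we can apply Lemma 2.9 to its jobs at time $0$. Since $H_e(0)\le\rho\,g_e(y(0))$, inequality (2) gives
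$$\mathbb E[F_Z(\tilde S)]\le(1+6\varepsilon)\,\rho\,(1+\varepsilon)\,\mathrm{FOpt}(\tilde S).$$
Together with Lemma 2.8, this bounds (8) as required. ∎

## 3 Limits of Weights and of Efficient Algorithms

Algorithm 2 uses more than a weight vector, and it takes more than polynomial time. We now examine whether each of these is needed. Both constructions use only unit jobs.

### 3.1 Optimal Weights Are Not Enough

The *proportional allocation* with weights $\theta$ is $x_{ev}=\theta_v/\sum_{u\in e}\theta_u$. We use the full-arrival version of the model here, so that the weights can be exactly optimal for the genuine jobs that arrive.

**Theorem 3.1.** *Let $k,L\ge2$ be integers. There are $m\le2(kL)^k$ machines, a fixed weight vector $\theta$, and a distribution on inputs $\mathcal I\cup B$ with the following properties.*

*(i) In every outcome, $\mathrm{Opt}(B)=1$ and $\mathrm{FOpt}(\mathcal I)=\mathrm{Opt}(\mathcal I)=L$, and the proportional allocation with weights $\theta$ has load $L$ on $\mathcal I$.*

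*(ii) Every randomized fractional online algorithm that knows $\theta$ and the distribution, but has no sample, has expected load at least $kL/2$.*

*Proof.* Let $K:=kL$. Take a set $U_0$ of $K^k$ *main* machines, and disjoint *pools* $P_1,\dots,P_k$ of further machines with $|P_j|=LK^{k-j}$. Let $U_j$ be a uniformly random subset of $U_{j-1}$ of size $K^{k-j}$, and write $U_k=\{v^*\}$.

In round $j=1,\dots,k$, release $L$ copies of the job $\{v\}\cup P_j$ for each $v\in U_{j-1}$. These jobs are outliers if $v\in U_j$, and are genuine otherwise. Finally, release $L$ genuine copies of $\{v^*\}$.

Round $j$ has exactly $|P_j|$ outliers, so $\mathrm{Opt}(B)=1$. Each main machine belongs to exactly $L$ genuine jobs, and the last jobs force load $L$. Put weight $1$ on the main machines and weight $K^{-k}$ on the pools. Since $|\mathcal I|=LK^k$, no machine gets load above $L$ from $\mathcal I$. This proves (i).

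Let $\Lambda$ be the expected load of an algorithm. In round $j$, the pool absorbs expected volume at most $\Lambda|P_j|$. So the average machine of $U_{j-1}$ receives expected volume at least $L-\Lambda L/K$. Given everything up to the end of round $j$, the machine $v^*$ is uniform in $U_{j-1}$. Summing over the rounds gives $\Lambda\ge k(L-\Lambda L/K)=kL-\Lambda$. ∎

Take $L=k^6$, so that $\ln m=\Theta(k\log k)$. The ratio in Theorem 3.1 is then $\Omega(\log m/\log\log m)$. On the same inputs, Theorem 2.7 with $p=1/2$ and $\varepsilon=k^{-1/10}$ gives load $(1+o(1))L$.

The lower bound does not depend on an unusual choice of weights. With exact load queries, the multiplicative-weights procedure of Argue et al. never lowers the weight of a main machine. It therefore returns the same vector in every outcome, and (ii) applies to that vector as well. The bound even holds if each job comes with a suggested machine and the suggestions are optimal for $\mathcal I$: always suggest the main machine.

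### 3.2 A Computational Barrier

Let $r\to\infty$, and let $d=\Theta(\log^6r)$ be even with $d^2\mid r$. Put $N:=r^{10}$ and $k:=r/d$. A *graph* gives each of $N$ left vertices a list of $d$ right vertices from $[r]$. In the distribution $\mathcal D_0$, all list entries are independent and uniform.

To *plant* in a graph, choose a uniformly random set $P\subseteq[r]$ of size $r/d^2$. Choose a set $U$ that contains each left vertex independently with probability $k/N$. Then redraw the list entries of the vertices in $U$ independently and uniformly from $P$. Let $\mathcal D_t$ be the result of $t$ independent plantings in $\mathcal D_0$. Thus $\mathcal D_1$ hides about $r/d$ left vertices that together have at most $r/d^2$ neighbors.

**Theorem 3.2.** *Fix $\eta\in(0,1)$ and $p=1/2$. Suppose that a randomized polynomial-time fractional algorithm has load at most $(2-\eta)\mathbb E[\mathrm{Opt}(R)]+O(\log^5m)$ with probability $1-o(1)$, whenever all jobs are unit jobs with two choices, $\tilde S=S$, and $\mathrm{Opt}(B)\le\ln m$. Then some polynomial-time test distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage $\Omega(\eta^3/d)$.*

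*Proof.* We first use the algorithm to find a short list of suspects. Given a graph, let its vertices be the machines. A list entry $u$ of the left vertex $v$ stands for the job $\{v,u\}$. Choose a uniformly random half of the $Nd$ list positions, and give their jobs to the algorithm as the sample. For every other position, belonging to $v$ say, release a *fresh* job $\{v,u\}$ with $u$ uniform in $[r]$.

Let $T$ be the set of left vertices whose fresh jobs put volume at least $\eta d/8$ on right machines. If $|T|>8r/\eta$, replace $T$ by the empty set.

Suppose the graph is drawn from $\mathcal D_1$. Define $\mathcal I$ to have the graph's job at each position that is sampled or belongs to $U$, and the fresh job at every other position. Given $U$ and $P$, the law of $\mathcal I$ does not depend on which positions were sampled. So the sample is a uniformly random half of $\mathcal I$. What we released is the beginning of a legal input, in which $B$ consists of the fresh jobs of $U$. The rest of that input consists of the unsampled genuine jobs of $U$, all of which lie inside $U\cup P$.

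With probability $1-o(1)$, the following hold:

- $|U|=(1\pm o(1))k$;
- every left vertex has $(1\pm o(1))d/2$ unsampled positions;
- $B$ has at most $r$ jobs, and at most $\ln r$ of them share a right endpoint, so $\mathrm{Opt}(B)\le\ln m$.

Sending every job to the left shows that $\mathbb E[\mathrm{Opt}(R)]\le(1+o(1))d/2$ for every $\mathcal I$. So with probability $1-o(1)$, the algorithm would finish the whole input with load at most $(1-\eta/2+o(1))d$.

In that event the right side holds volume at most $dr$, so $T$ was not emptied. The input has $(1\pm o(1))d|U|$ jobs touching $U$. Since $|P|=o(|U|)$, the machines of $U\cup P$ hold volume at most $(1-\eta/2+o(1))d|U|$. Hence the fresh jobs of $U$ put volume at least $(\eta/2-o(1))d|U|$ on the right side. A vertex contributes at most $d$ to this volume, and less than $\eta d/8$ if it is outside $T$. It follows that $|T\cap U|\ge\eta|U|/3$.

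We finish with a hybrid argument. For a graph from $\mathcal D_t$, let $a_t$ be the probability that a random member of the last planted left set lies in $T$. We have shown that $a_1\ge\eta/4$. Let $t^*:=\lceil80d/\eta^2\rceil$. In $\mathcal D_{t^*}$, with probability $1-o(1)$ the planted left sets are disjoint and have sizes $(1\pm o(1))k$. Given this event they play symmetric roles, so
$$a_{t^*}\le\frac{8r/\eta}{t^*k}+o(1)\le\eta/8 .$$

The test draws $t$ uniformly from $\{1,\dots,t^*-1\}$, plants $t$ times in its input, and computes $T$. It accepts if a random member of its last planted set lies in $T$. Its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by $(a_1-a_{t^*})/(t^*-1)=\Omega(\eta^3/d)$. ∎

We cannot prove that no such test exists. As evidence, we rule out low-degree tests [Kunisky et al., 2019], even of polynomially large degree. The proof is in Appendix D.

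**Lemma 3.3.** *Let $f$ be a sum of functions, each depending on at most $r^{0.9}$ list entries. Then*
$$|\mathbb E_{\mathcal D_1}f-\mathbb E_{\mathcal D_0}f|\le O(r^{-4})\sqrt{\mathrm{Var}_{\mathcal D_0}f}.$$

## 4 Conclusions

A sample confines the worst-case penalty to the outliers, and optimal weights do not. Three questions remain open. We do not know whether the additive term in (1) can be reduced to the $O(\log m/(p\varepsilon))$ that corresponds to the bound of Faw et al. for clean inputs. Theorem 3.2 leaves room for an efficient algorithm with a constant ratio on the genuine jobs. Finally, Lemma 2.5 uses the fact that each option of a job loads a single machine, so jobs with vector loads need a further argument.

## References

J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

S. Agrawal, M. Zadimoghaddam, and V. Mirrokni. Proportional allocation: Simple, distributed, and diverse matching with high entropy. In *ICML*, 2018.

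B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

C. J. Argue, A. Frieze, A. Gupta, and C. Seiler. Learning from a sample in online algorithms. In *NeurIPS*, 2022.

P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18(2), 1995.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Inform. Process. Lett.*, 24(6), 1987.

D. Bradac, A. Gupta, S. Singla, and G. Zuzic. Robust algorithms for the secretary problem. In *ITCS*, 2020.

I. Diakonikolas and D. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

M. Faw, S. Singla, and Y. Wang. Online allocation using few samples. arXiv:2609.17343, 2026.

R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. In *STOC*, 2025.

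A. Gupta and M. Molinaro. In *SODA*, 2026. Cited as described in Faw et al. [2026], reference [GM26].

A. Hebbar, R. Kumar, R. Levin, J. Naor, and D. Panigrahi. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889, 2026.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

H. Kaplan, D. Naori, and D. Raz. Competitive analysis with a sample and the secretary problem. In *SODA*, 2020.

D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii. Online scheduling via learned weights. In *SODA*, 2020.

T. Lavastida, B. Moseley, R. Ravi, and C. Xu. Learnable and instance-robust predictions for online matching, flows and load balancing. In *ESA*, 2021.

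M. Molinaro. Robust algorithms for online convex problems via primal-dual. In *SODA*, 2021.

## A Proofs from Section 2.3

*Proof of Lemma 2.5.* List the entries of value at least $\tau/4$ in order of time. For each one, record its machine, its value, and one of three marks: it belongs to step $0$, it is the first listed entry of a later step, or it is a further entry of that step. There are at most $(3m|\mathcal G|)^r$ such words. We show that the word determines the balance of account $\tau$ for every job $e$.

Let $\hat z^j$ be the coordinatewise maximum of $z^j$ and $\tau/3$. Suppose the latest entry of a coordinate is unlisted. Then its value is below $\tau/4$, and its latest listed entry, if there is one, is below $\rho\tau/4<\tau/3$. So the word determines the sequence $(\hat z^j)$ up to repetitions of consecutive terms.

Since $w_{ev}\le1$, the inequality $G^j>\tau/3$ forces $z_v^j>\tau/3$ for all $v\in e$. Hence $\hat z^j$ determines whether $G^j>\tau/3$. When this holds, it also determines all the prices $c^j_v$.

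We now track whether the trader's level is below, equal to, or above $\tau$. Initially this is decided by comparing $G^0$ with $\tau$ and $2\tau$. By (4), she reaches level $\tau$ from below exactly at the next step with $G^j\ge\tau$. She reaches it from above exactly at the next step with $G^j\le\tau$.

Whenever she starts at or enters level $\tau$, she holds the cheapest machine, whatever she held before. By (4) and (5), we have $G^j>\tau/3$ throughout her stay, including the step at which she leaves. So her trades, her deposits and her direction of exit are all determined by $(\hat z^j)$. A step that leaves $\hat z^j$ unchanged causes no entry, no exit and no trade at level $\tau$, so repetitions do not matter.

If $r=0$, then $G^j<\tau/4$ for all $j$, and level $\tau$ is never visited. ∎

## B Proofs from Section 2.5

For a job $e$, let $X(s):=g_e(y(s))$. This is a minimum of bounded continuous martingales, and hence a bounded continuous supermartingale.

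**Claim B.1.** *Let $s_0\le s_1\le\cdots\le N+1$ be stopping times, and let $\gamma\in(0,1]$. Call $i\ge1$ large if $X(s_i)$ and $X(s_{i-1})$ differ by a factor of at least $1+\gamma$. Then*
$$\mathbb E\Big[\sum_{i\text{ large}}X(s_i)\,\Big|\,\mathcal H_{s_0}\Big]\le16\,\ell\,\gamma^{-2}X(s_0).$$

*Proof.* Let $w:=\min_{v\in e}w_{ev}$, so that $X\in[w\varepsilon/m,\,2w]$. On this interval, the function $\psi(x):=x(1+\ln(2w/x))$ satisfies $0\le\psi(x)\le2\ell x$, $\psi'(x)\ge0$ and $\psi''(x)=-1/x$. By Taylor's theorem,
$$\psi(x')\le\psi(x)+\psi'(x)(x'-x)-\frac{(x'-x)^2}{2\max(x,x')}.$$
Take $x=X(s_{i-1})$ and $x'=X(s_i)$. The linear term has nonpositive conditional expectation, by optional stopping. If $i$ is large, the last fraction is at least $\gamma^2x'/8$. Sum over $i$ and use monotone convergence. ∎

*Proof of Lemma 2.8.* The maximal inequality gives $\Pr[\max_sy_v(s)\ge a]\le y_v(0)/a$. Since $y_v\le2$, integrating gives
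$$\mathbb E\max_sy_v(s)\le y_v(0)\big(1+\ln(2/y_v(0))\big)\le2\ell\,y_v(0).$$
No value of $z_v$ exceeds $\max_sy_v(s)$. Hence $\mathbb E[M(Z)]\le2\ell(1+\varepsilon)\le3\ell$.

Next, apply Claim B.1 to the unit job $\{v\}$, with $\gamma=\delta$ and $s_0=0$. Let $s_i$ be the time of the $i$-th change of $z_v$, or $N+1$ if there is none. Every change after the first is large. The initial entry and the first change each have value at most $\rho y_v(0)$. Summing over $v$ gives $\mathbb E[Q(Z)]\le1+(1+\varepsilon)(2\rho+16\ell/\delta^2)$. ∎

*Proof of Lemma 2.9.* Define the *true proceeds* of a trade from $h$ to $h'$ at time $u$ to be $w_{eh}y_h(u)-w_{eh'}y_{h'}(u)$. Those of the sale are $w_{eh}y_h(N+1)$. Let $Y^*$ be the total true proceeds after time $s$. Regrouping by holding periods,
$$Y^*=H_e(s)+\sum_{v\in e}\int_s^{N+1}w_{ev}\,\mathbf 1[v\text{ is held just before }u]\;dy_v(u).$$
The integrands are bounded and predictable, and $y$ is a bounded martingale. Hence $\mathbb E[Y^*\mid\mathcal H_s]=H_e(s)$.

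Consider a deposit of amount $a$ into account $\tau$. We have $|y_v-z_v|\le\delta z_v$ for all $v$, so by (5) the corresponding true proceeds lie in $[a-10\delta\tau,\,a]$. In particular $Y\ge Y^*$, which gives the lower bound.

For a swap or the sale we have $a\ge\varepsilon\tau/2$, so $10\delta\tau\le20\varepsilon a/\ell\le5\varepsilon a$. Therefore
$$(1-5\varepsilon)\,Y\le Y^*+10\delta\sum_{\text{resets after }s}\tau,$$
where $\tau$ is the level just before the reset.

The first of these resets has $\tau\le3X(s)$, by (4). Every reset has $\tau\le3X$ at the time it happens, by (5). At a reset, $X$ is within a factor $\rho^2$ of the new level. So between consecutive resets, $X$ changes by a factor of at least $2/\rho^4\ge3/2$. By Claim B.1 with $\gamma=1/2$, the sum over resets has conditional expectation at most $(3+192\ell)X(s)\le200\,\ell\,H_e(s)$. Since $\delta\ell=\varepsilon^2$ and $\varepsilon\le10^{-4}$,
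$$\mathbb E[Y\mid\mathcal H_s]\le\frac{1+2000\varepsilon^2}{1-5\varepsilon}\,H_e(s)\le(1+6\varepsilon)H_e(s).\qquad∎$$

*Proof of Lemma 2.10.* All probabilities and expectations here are conditional on $\mathcal H_t$. Let $Y_\tau$ be the total deposited into account $\tau$ after time $t$. For $x\ge0$, let $\phi(x):=\mathbb E[(Y_\tau-x)^+]$.

On the event $Y_\tau>x$, let $s$ be the time of the deposit that takes the running total above $x$. By (5), it overshoots by at most $3\tau$. If it is the sale, nothing follows it. Otherwise $H_e(s)\le2.5\rho\tau$, and Lemma 2.9 bounds the expectation of all later deposits, given $\mathcal H_s$, by $3\tau$. Thus for almost every $x$,
$$\phi(x)\le6\tau\Pr[Y_\tau>x]=-6\tau\,\phi'(x).$$
Since $\phi$ is Lipschitz, it follows that $\phi(C\tau)\le\exp(-C/6)\,\phi(0)=\varepsilon\,\mathbb E[Y_\tau]$.

Deposits are nonnegative, so $F_Z(e)\ge\sum_\tau\min(Y_\tau,C\tau)$. The right side has expectation at least $(1-\varepsilon)\sum_\tau\mathbb E[Y_\tau]$. By Lemma 2.9, this is at least $(1-\varepsilon)H_e(t)$. ∎

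## C A Concentration Bound

**Theorem C.1.** *Let $f:\mathcal I\to[0,1]$, let $S$ be a uniformly random $p$-fraction of $\mathcal I$, and let $\mu:=p\,f(\mathcal I)$. For $\varepsilon\in(0,1]$ and $x>0$, each of the events*
$$f(S)\le(1-\varepsilon/2)\mu-x/\varepsilon\qquad\text{and}\qquad f(S)\ge(1+\varepsilon)\mu+x/\varepsilon$$
*has probability at most $\exp(-x)$.*

*Proof.* By Hoeffding [1963, Theorem 4], the expectation of a continuous convex function of $f(S)$ is at most its value under sampling with replacement. Hence $\mathbb E\exp(\lambda f(S))\le\exp((\exp(\lambda)-1)\mu)$ for all real $\lambda$. Apply Markov's inequality with $\lambda=-\varepsilon$ and with $\lambda=\varepsilon$. ∎

## D Proofs from Section 3.2

*Proof of Lemma 3.3.* Let $\Delta:=\lfloor r^{0.9}\rfloor$, and let $\mathcal L$ be the likelihood ratio of $\mathcal D_1$ to $\mathcal D_0$. Let $\mathcal L^{\le\Delta}$ be its orthogonal projection in $L^2(\mathcal D_0)$ onto the functions in the statement. By Cauchy–Schwarz, it is enough to show that $\|\mathcal L^{\le\Delta}\|^2-1=O(r^{-8})$.

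Given $(U,P)$, the likelihood ratio is the product of $1+\chi_P$ over the list entries of $U$. Here $\chi_P:=d^2\mathbf 1_P-1$ has mean zero. For an independent copy $(U',P')$, let
$$\xi:=\langle\chi_P,\chi_{P'}\rangle=d^4|P\cap P'|/r-1 .$$
Expanding the products gives $\|\mathcal L^{\le\Delta}\|^2=\mathbb E[q^{\le\Delta}(\xi)]$, where $q^{\le\Delta}$ is the truncation to degree $\Delta$ of
$$q(x):=\mathbb E\,(1+x)^{d|U\cap U'|}=\Big(1+(k/N)^2\big((1+x)^d-1\big)\Big)^N .$$
This polynomial has nonnegative coefficients and $q(0)=1$. Also, $q(1/d)-1\le\exp(2k^2/N)-1=O(r^{-8})$. Hence
$$|q^{\le\Delta}(\xi)-1|\le O(r^{-8})\cdot\max(1,d|\xi|)^\Delta .$$
We always have $|\xi|\le d^2$. The variable $|P\cap P'|$ is hypergeometric with mean $r/d^4$, so Theorem C.1 gives $\Pr[|\xi|>1/d]\le2\exp(-\Omega(r/d^6))$. The last factor above therefore has expectation at most $1+2d^{3\Delta}\exp(-\Omega(r/d^6))=1+o(1)$. ∎
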